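# How Many Points Does a Cross-Kernel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal PCA obtains polynomial kernel PCA from the cross-kernel between the data and $\binom{n+d}{d}$ points chosen independently of the data, where $n$ is the dimension and $d$ the degree. We determine how far this number can be reduced if the cross-kernel need only span the top $r$ components up to relative error $\varepsilon$. We show that (a) $O\big(\binom{d}{\lfloor d/2\rfloor}r/\varepsilon\big)$ points on random rational curves suffice in every dimension, and (b) no data-independent choice does substantially better. For the spectral error and large $r$, our bounds agree up to an absolute constant. For the trace error and every $r$, they agree up to a factor $O(\sqrt d)$. For the Gaussian kernel on a ball of radius $R$, we show that $\Omega(e^{R^2/2}r)$ points are necessary.

## 1. Introduction

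Following Williams and Seeger [15], large kernel matrices $K_{XX}=(k(x_i,x_j))_{ij}$ are commonly approximated from a few of their columns. Király, Kreuzer and Theran [8] proposed to use instead a *cross-kernel matrix* $K_{XZ}=(k(x_i,z_j))_{ij}$, whose points $z_1,\dots,z_M\in\mathbb R^n$ may be fixed before the data $x_1,\dots,x_N$ are seen. For $k(x,y)=(1+\theta\langle x,y\rangle)^d$ with $\theta>0$, they prove that
$$K_{XX}=K_{XZ}K_{ZZ}^{+}K_{ZX}$$
holds for all data if $Z$ consists of $\binom{n+d}{d}$ generic points. This identity underlies their algorithm Ideal PCA (IPCA), and they conjecture an approximate version for other kernels. Two questions arise:

**(A)** PCA usually keeps a few components only. How many points are needed to capture these?

**(B)** For that task, $O(r/\varepsilon)$ well-chosen data points suffice, whatever the kernel [5]. What is the price of choosing the points in advance?

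Let $\Pi$ be the orthogonal projection onto the column span of $K_{XZ}$, which is the span of all uncentered left features of IPCA. With eigenvalues in decreasing order, put
$$\Delta=(I-\Pi)K_{XX}(I-\Pi),\qquad \tau_r=\sum_{i>r}\lambda_i(K_{XX}).$$
For $0<\varepsilon\le1$ we consider a spectral and a trace guarantee, of the kind used for randomized range finders [6]:
$$\textbf{(S)}\quad \|\Delta\|\le\frac{\varepsilon}{r}\,\tau_r,\qquad\qquad \textbf{(T)}\quad \operatorname{tr}\Delta\le(1+\varepsilon)\,\tau_r .$$
The first implies the second. Writing $b_d=\binom{d}{\lfloor d/2\rfloor}=\Theta(2^d/\sqrt d)$, we prove:

**(1)** There is a distribution on $O(b_d\,r/\varepsilon)$ points which gives (S), for each data set, with probability at least $9/10$.

**(2)** In high dimension, every distribution needs $\Omega(b_d\,r/\varepsilon)$ points for (S) when $r$ is large, and $\Omega(2^dr/(d\varepsilon))$ points for (T) for every $r$. Independent rotation-invariant points, such as the standard normal points used in [8], need $\Omega(4^d/d^3)$.

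**(3)** For the Gaussian kernel and data in a ball of radius $R$, guarantee (T) requires $\Omega(e^{R^2/2}r)$ points. This limits every relative-error form of the conjecture in [8].

All implied constants are absolute. We explain the two main ideas here. Precise statements start in Section 2, and the proofs are in the Appendix.

**Why exponentially many points are needed.** Take the kernel $\langle x,y\rangle^d$, orthonormal vectors $e_1,\dots,e_L$, and the data $e_a+e_1,\dots,e_a+e_L$. The point $2e_a$ has squared feature norm $4^d$, and the others have $2^d$. If $2e_a$ is repeated often, the leading component must reproduce it. But by the binomial theorem, the columns of $K_{XZ}$ lie in a space of dimension $dM+1$ *which does not depend on $a$*. A vector in that space with entry $2^d$ at a typical position has squared length at least of order $4^dL/(dM)$. This is far above the optimal error, at most $2^dL$, unless $M\gtrsim2^d/d$.

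**Why curves are efficient.** The error $\|\Delta\|$ is governed by the polynomials vanishing on $Z$. A polynomial of degree $d$ which vanishes at $d^2+1$ points of a rational curve of degree $d$ also vanishes at all its *complex* points. On a random real curve, order $d^2$ of these behave almost like independent complex Gaussian vectors. So each complex test point costs only $O(1)$ real points.

**Relation to earlier work.** A product of $d$ linear forms is a combination of $2^{d-1}$ powers, so $2^{d-1}$ cross-kernel points can simulate one Khatri–Rao test vector. Results on Khatri–Rao sketches [2, 3] therefore already imply dimension-free bounds, such as $2^{O(d)}r$ points for a constant-factor version of (T). The simulation alone, however, costs at least $b_d$ points per test vector. Complex randomness is known to help for polynomial kernels [14], and Gunn [4] bounds the variance of an estimator based on complex point evaluations by $4^d$. The closest lower bounds we know [12] concern trace and norm estimation from Kronecker queries and assume well-conditioned queries. Ours assume nothing about $Z$. General oblivious sketches can be polynomial in $d$ [1], so the exponential price is due to the cross-kernel structure.

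## 2. Cross-kernels and vanishing forms

We first express the errors in feature space. Let $E=\mathbb R^{n+1}$ and identify $x\in\mathbb R^n$ with $(1,\sqrt\theta x)\in E$, so that the kernel becomes $\langle x,y\rangle^d$. The feature space $\mathcal F$ consists of the symmetric tensors in $E^{\otimes d}$ with the Euclidean norm, and $\Phi(x)=x^{\otimes d}$. We identify $h\in\mathcal F$ with the form $h(z)=\langle h,z^{\otimes d}\rangle$, which can also be evaluated at complex $z$. The monomials are orthogonal, and $\|z^\alpha\|^2=\alpha!/d!$. Let $A$ be the matrix with rows $\Phi(x_i)$.

**Proposition 2.1.**
(a) *$\|\Delta\|$ is the maximum of $\|h\|^2$ over all $h=\sum_ic_i\Phi(x_i)$ with $|c|\le1$ which vanish on $Z$.*

(b) *We have $\|\Delta\|=\min\|A-F\|^2$ and $\operatorname{tr}\Delta=\min\|A-F\|_F^2$, where the columns of $F$ lie in the column span of $K_{XZ}$. Moreover, $\tau_r=\min_{\operatorname{rank}F\le r}\|A-F\|_F^2$.*

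(c) *If* (S) *holds, then $\|A-F\|_F^2\le(1+\varepsilon)\tau_r$ for some $F$ of rank at most $r$ with columns in that span. In particular,* (T) *holds.*

Data sets may contain repeated points. For examples, it is more convenient to use *weighted lists* of nonzero vectors in $E$, where a weight $w>0$ multiplies the corresponding rows of $A$ and $K_{XZ}$ by $\sqrt w$.

**Lemma 2.2.** *Let $\eta>0$ and finitely many weighted lists be given. There are $\lambda>0$, an orthogonal map $O$ of $E$, and for each list $X$ a data set $X'$ in $\mathbb R^n$, with the following property. For every $Z$, each of $\|\Delta\|,\operatorname{tr}\Delta,\tau_r$ for $(X',Z)$ lies between $\lambda$ and $(1+\eta)\lambda$ times its value for $(OX,Z)$. If no vector has zeroth coordinate $0$, one may take $O=I$.*

The next lemma is what makes our upper bound independent of $n$.

**Lemma 2.3.** *Let $W\subseteq\mathcal F$ be spanned by feature vectors, with orthonormal basis $(w_l)$. Let $\zeta\in\mathbb C^{n+1}$ have i.i.d. centered Gaussian coordinates with $\mathbb E|\zeta_i|^2=1$ and $|\mathbb E\zeta_i^2|=\eta$. Then*
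$$\sum_l\mathbb E|w_l(\zeta)|^2\le d!\,(1+2^d\eta^2)\dim W .$$

**Remark 2.4.** (a) For any matrix $C$, even one depending on the data, $K_{XX}-K_{XZ}CK_{ZX}$ has spectral norm at least $\|\Delta\|$ and nuclear norm at least $\operatorname{tr}\Delta$. Our lower bounds thus cover every linear use of the cross-kernel.

(b) The particular choice $C=K_{ZZ}^+$ admits no dimension-free guarantee. By Lemma 2.3 with $\eta=1$, it recovers on average at most a fraction $d!(1+2^d)M/(n+1)^d$ of $k(x,x)$, for $x$ in a uniformly random direction of $E$. This is why we study the column span.

## 3. Translations and lower bounds

**Definition 3.1.** An inequality is *unavoidable with $M$ points* if there is a finite family of data sets such that, for every $Z$ with $M$ points, the inequality holds for at least three quarters of the family.

By averaging, for every *distribution* of $Z$ there is then a single data set for which the inequality holds with probability at least $3/4$.

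Let $Y=(y_{\ell i})$ be a list of $L$ blocks of $r$ vectors. For a matrix $B\in\mathbb R^{Lr\times r}$, let $B_a$ be its $a$-th $r\times r$ block. Let $\|B\|_a$ be the Frobenius norm in which this block has weight $Lr$ and the other blocks have weight $1$.

**Lemma 3.2.**
(a) *For every $Z$ there is a subspace $\mathcal R\subseteq\mathbb R^{Lr}$ of dimension at most $dM+1$ which contains the all-ones vector and the columns of $K_{p+Y,\,Z}$ for all $p\in E$.*

(b) *Let $\mathcal R$ be any subspace of dimension at most $D$, where $D\ge1$. For at least three quarters of the indices $a$, the inequality*
$$2\|F-B\|_a\ge\sqrt{L/(4D)}\,\operatorname{tr}B_a-\|B\|_F$$
*holds for all $B,F\in\mathbb R^{Lr\times r}$ such that the columns of $F$ lie in $\mathcal R$.*

Part (a) is the observation behind the method of partial derivatives [13]. Combining it with the leverage estimate in (b) gives bounds which are robust to approximation.

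**Theorem 3.3.** *Let $d,r,M\ge1$. The following inequalities are unavoidable with $M$ points.*

(a) (Trace Error) *If $n$ is sufficiently large, then*
$$\operatorname{tr}\Delta>\Big(1+\frac{2^dr}{400\,dM}\Big)\tau_r .$$

(b) (Low Dimension) *If $\gamma\ge1$, $n\ge r+d^2$ and $M\le2^dr/(700\,d\gamma)$, then $\operatorname{tr}\Delta>\gamma\tau_r$.*

(c) (Spectral Error) *If $r\ge r_0(d,\varepsilon)$, $n$ is sufficiently large and $M\le b_d\,r/(40\varepsilon)$, then $\|\Delta\|>\frac\varepsilon r\tau_r$.*

The method also applies to a non-polynomial kernel.

**Theorem 3.4.** *Let $k(x,y)=e^{-|x-y|^2/2}$, let $R,\gamma\ge1$, and let $n\ge r+\lceil R^4/4\rceil$. If $1\le M\le e^{R^2/2}r/(400\gamma)$, then $\operatorname{tr}\Delta>\gamma\tau_r$ is unavoidable with $M$ points, using only data in the ball of radius $R$ about $0$.*

Returning to polynomial kernels, independent sampling nearly squares the cost.

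**Proposition 3.5.** *Let $r=d+1$ and $n\ge n_0(d,M)$. Let $z_1,\dots,z_M$ be independent, each with a rotation-invariant law on $\mathbb R^n\setminus\{0\}$. Then there is a data set for which, with probability at least $1/2$,*
$$\operatorname{tr}\Delta\ge\|\Delta\|>\frac{4^d}{100\,(d+1)^3M}\,\tau_r .$$

## 4. Optimal cross-kernels from rational curves

Let $g_0,\dots,g_d\in E$ be independent standard normal vectors. They define a random curve whose coordinates are Kostlan polynomials:
$$p(\xi_1,\xi_2)=\sum_{l=0}^d\binom dl^{1/2}\xi_1^{d-l}\xi_2^{l}\,g_l .$$

> **Algorithm 1.** *Input:* data $X$, a degree $d$, a number of curves $J$.
> *Output:* an orthonormal basis of an approximate principal subspace.
>
> 1. Draw $J$ independent curves $p$.
> 2. On each curve take $p(1,0),p(1,1),\dots,p(1,d^2)$. Rescale these vectors to the form $(1,\sqrt\theta z)$, which is almost surely possible, and collect the points $z$ in $Z$.
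> 3. Return an orthonormal basis $U$ of the column span of $K_{XZ}$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n,d,r\ge1$, all $0<\varepsilon\le1$ and every data set, Algorithm 1 with $J=\lceil Cb_d\,r/(\varepsilon d^2)\rceil$ satisfies* (S) *and* (T) *with probability at least $9/10$. It uses $M=O(b_d\,r/\varepsilon)$ points.*

The proof follows the pattern of the small-ball method [11]. Its main ingredient says that one curve is as good as order $d^2$ complex Gaussian points. Put $\Gamma_d=\Gamma(d/2+1)$.

**Proposition 4.2.** *There are $m$ parameters $\xi_t\in\mathbb C^2$, where $m=\Theta(d^2)$, such that each $\zeta_t=p(\xi_t)$ satisfies the hypothesis of Lemma 2.3 with $\eta\le2^{-d}$, and*
$$\mathbb E\max_t|h(\zeta_t)|\ge\tfrac14\,m\,\Gamma_d\,\|h\|\qquad\text{for all }h\in\mathcal F.$$

Theorems 3.3 and 4.1 together answer questions (A) and (B).

**Corollary 4.3.** *Let $C(d)$ be the infimum of the numbers $c$ such that, for all $n,r,\varepsilon$, some distribution on at most $cr/\varepsilon$ points gives* (S) *for each data set with probability at least $1/2$. Then*
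$$C(d)=\Theta\left(\binom d{\lfloor d/2\rfloor}\right).$$

**Remark 4.4.** (a) For (T), and for (S) with small $r$, a gap of order $\sqrt d$ remains.

(b) Algorithm 1 takes time linear in $N$. Selecting the best $r$ directions within its output is a separate step, the diagonalization of $U^\top K_{XX}U$, which is quadratic in $N$ if done directly.

(c) All statements concern uncentered PCA in exact arithmetic.

## Appendix

*Proof: (of Proposition 2.1)* The form $h=\sum c_i\Phi(x_i)$ vanishes on $Z$ exactly when $K_{ZX}c=0$, that is, when $\Pi c=0$. Since $\|h\|^2=c^\top K_{XX}c$, this gives (a). In (b), the first two minima are attained at $F=\Pi A$, and the third is the Eckart–Young theorem. For (c), let $A_r$ be the truncated singular value decomposition of $A$. The rows of $A-A_r$ are orthogonal to those of $A_r$, so
$$\|A-\Pi A_r\|_F^2=\tau_r+\|(I-\Pi)A_r\|_F^2\le\tau_r+r\|\Delta\|.\qquad\square$$

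*Proof: (of Lemma 2.2)* Choose $O$ so that $Ov$ has nonzero zeroth coordinate $s$ for every listed vector $v$, and write $Ov=s(1,\sqrt\theta x)$. If $v$ has weight $w$, put $\lceil\lambda ws^{2d}\rceil$ copies of $x$ into $X'$. Repeating a point has the same effect on the three quantities as the corresponding integer weight. For large $\lambda$, we have therefore multiplied the rows of $A$ and $K_{XZ}$ by factors whose squares lie in $[\lambda,(1+\eta)\lambda]$. The admissible matrices $F$ in Proposition 2.1(b) are multiplied by the same factors, and the claim follows. $\square$

*Proof: (of Lemma 2.3)* Let $\mathrm{Tr}^s$ contract $s$ pairs of tensor indices. Wick's formula gives
$$\mathbb E|h(\zeta)|^2=\sum_sN_s\,\eta^{2s}\|\mathrm{Tr}^sh\|^2,$$
where $N_s$ counts the pairings of two groups of $d$ indices with $s$ pairs inside each group. We have $N_0=d!$, $\sum_sN_s=(2d-1)!!\le2^dd!$ and $\eta\le1$. So it suffices to show that $\sum_l\|\mathrm{Tr}^sw_l\|^2\le\dim W$.

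Choose a basis of $W$ of the form $v_i^{\otimes d}$, and let $W'$ be the span of the $v_i^{\otimes(d-s)}$. Then $W\subseteq W'\otimes E^{\otimes s}$. On this larger space, let $\mathrm{Tr}^s$ pair the last $s$ indices with the preceding $s$. For a unit vector $w'\in W'$ and a standard basis tensor $e_I$, it maps $w'\otimes e_I$ to the slice $w'(\cdot,I)$. The squared norms of these slices sum to $1$. Hence its squared Hilbert–Schmidt norm on $W'\otimes E^{\otimes s}$ is $\dim W'\le\dim W$, and restricting to $W$ cannot increase it. $\square$

*Proof: (of Lemma 3.2)* For (a), take the span of the functions $1$ and $y\mapsto\langle y,z_j\rangle^l$ on $Y$, for $1\le j\le M$ and $1\le l\le d$.

For (b), let $P$ be the orthogonal projection onto $\mathcal R$. Since $\operatorname{tr}P\le D$, at least three quarters of its diagonal blocks have trace at most $\mu=4D/L$. Let $a$ be such an index. Every $f\in\mathcal R$ satisfies $|f_y|\le\sqrt{P_{yy}}\,|f|$. By Cauchy–Schwarz,
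$$\operatorname{tr}F_a\le\sqrt\mu\,\|F\|_F\le\sqrt\mu\,\big(\|B\|_F+\|F-B\|_a\big).$$
Also $\operatorname{tr}(B-F)_a\le\sqrt r\,(Lr)^{-1/2}\|F-B\|_a\le\sqrt\mu\,\|F-B\|_a$. Add the two inequalities and divide by $\sqrt\mu$. $\square$

*Proof: (of Theorems 3.3 and 3.4)* We construct weighted lists. All inequalities will hold with a margin independent of $Z$, so Lemma 2.2 turns the lists into data sets.

Except in part (c), the list $X_a$ is a translate $p_a+Y$ in which block $a$ has weight $Lr$ and the others have weight $1$. We let $W$ be the span of the features of block $a$, and we consider the indices $a$ provided by Lemma 3.2(b). The error $\|A-F\|_F^2$ in Proposition 2.1(b) is the sum of the errors in the coordinates of $W$ and of $W^\perp$.

**Part (a).** Take orthonormal vectors $e_\ell$ and $e_{\ell i}$ for $1\le\ell\le L$ and $2\le i\le r$, and put $e_{\ell1}=0$. Let
$$p_\ell=e_\ell,\qquad y_{\ell i}=e_\ell+\sqrt{2/d}\;e_{\ell i},\qquad s=(4+2/d)^d-4^d\ge4^d/2 .$$
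An orthonormal basis of $W$ is given by $w_1=\Phi(e_a)$ and $w_i=(\Phi(e_a+y_{ai})-2^dw_1)/\sqrt s$ for $i\ge2$. Every feature outside block $a$ has $W$-coordinates $(1,0,\dots,0)$.

Let $B$ be the unweighted matrix of $W$-coordinates, with the all-ones vector subtracted from its first column. The same subtraction keeps the columns of an approximating matrix in $\mathcal R$. Now $B$ vanishes outside block $a$, its norm does not depend on $L$, and
$$\operatorname{tr}B_a=2^d-1+(r-1)\sqrt s\ge2^{d-1}r.$$
By Lemma 3.2 with $D=2dM$, the error in $W$ is at least $(1-o(1))\,4^dr^2L/(128dM)$ as $L\to\infty$, uniformly in $Z$.

The $W^\perp$-components of the features outside block $a$ have inner products $\langle x,x'\rangle^d-1$, which vanish between different blocks. Their Gram matrix thus consists of $L-1$ copies of one $r\times r$ block $G$, with $0<\operatorname{tr}G\le r(2+2/d)^d\le e2^dr$. Hence $\tau_r\le(L-1)\operatorname{tr}G$. Since $F$ has rank at most $M$, the error in $W^\perp$ is at least $(L-1-M)\operatorname{tr}G$. Altogether,
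$$\frac{\operatorname{tr}\Delta}{(L-1)\operatorname{tr}G}\ge1+\frac{2^dr}{128e\,dM}-o(1).$$
As $128e<400$, a large $L$ proves (a).

**Part (b).** We argue for a kernel $\kappa(\langle x,y\rangle)$ with $\kappa(t)=t^d$ or $\kappa(t)=e^t$. Let $p_\ell$ run through the $L=2^q$ vectors $\alpha q^{-1/2}(\pm1,\dots,\pm1)\in\mathbb R^q$. Let $y_{\ell i}=p_\ell+\beta e_i$, where $e_1,\dots,e_r$ are orthonormal and orthogonal to $\mathbb R^q$. Let $\rho$ be the mean of $q$ independent random signs, so that $\mathbb Ee^{t\rho}\le e^{t^2/(2q)}$, and put
$$s=\kappa(4\alpha^2+\beta^2)-\kappa(4\alpha^2),\qquad\nu=\mathbb E\,\kappa\big(2\alpha^2(1+\rho)+\beta^2\big).$$
The unweighted features of block $a$ have Gram matrix $\kappa(4\alpha^2)\mathbf 1\mathbf 1^\top+sI$. Let $B$ be the unweighted matrix of $W$-coordinates, in an orthonormal basis for which $B_a$ is the positive square root of this Gram matrix. Then $\operatorname{tr}B_a\ge r\sqrt s$.

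The squared norms of all unweighted features sum to $Lr\nu$, which therefore bounds both $\|B\|_F^2$ and $\tau_r$. If $\dim\mathcal R\le D$, Lemma 3.2(b) gives
$$2\sqrt{\operatorname{tr}\Delta}\ge\sqrt{Lr\nu}\,\Big(\sqrt{\tfrac{rs}{4D\nu}}-1\Big).$$
So $\operatorname{tr}\Delta>\gamma\tau_r$ whenever $rs/(4D\nu)>9\gamma$.

For $\kappa(t)=t^d$, take $\alpha=1$, $\beta^2=2/d$, $q=d^2$ and $D=2dM$. Then $s\ge4^d/2$ and $\nu\le2^d\,\mathbb Ee^{d\rho+1}\le2^de^{3/2}$. Hence $rs/(4D\nu)\ge2^dr/(72dM)\ge700\gamma/72>9\gamma$.

**Theorem 3.4.** The Gaussian kernel is $e^{\langle x,y\rangle}$ times the positive factors $e^{-|x|^2/2}e^{-|y|^2/2}$. The factors at $Z$ do not affect the column span. The factors at $X$ are weights, which can be adjusted by repetition as in Lemma 2.2, without moving any point. So we may take $\kappa(t)=e^t$.

The $M$ functions $y\mapsto e^{\langle y,z_j\rangle}$ span the cross-kernel columns of every translate of $Y$, so we may take $D=M$. Choose $\beta=1$, $\alpha^2=(R^2-1)/4$ and $q=\lceil R^4/4\rceil$. All data then have norm at most $R$. Moreover $s=(e-1)e^{4\alpha^2}$ and $\nu\le e^{2\alpha^2+3/2}$, so $s/\nu\ge e^{R^2/2}/5$. This gives $rs/(4D\nu)\ge20\gamma$, and the argument of (b) applies.

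**Part (c).** If $M<r$, then $r$ orthonormal vectors give $\tau_r=0<\|\Delta\|$. Otherwise put $D=M+r$, so that $2\le D\le b_d\,r/(20\varepsilon)$. Let $j=\lceil d/2\rceil$ and $q=\lceil((2j-1)!!\,b_d\,r/\varepsilon)^{1/j}\rceil$. Then $q^j\ge16(2j-1)!!\,D$. For fixed $d,\varepsilon$ we have $\binom{q+j-1}{j-1}=O(r^{1-1/j})$, so this number is at most $r$ once $r\ge r_0(d,\varepsilon)$.

Let $Y=q^{-1/2}\{\pm1\}^q$ and $L=2^q$. For $u\in Y$ and small $\delta>0$, the list $X_u$ consists of:

- the vectors $u+\delta y$ for $y\in Y$, each with weight $\delta^{-2j}$;
- one more copy of $(1+\delta)u$, with weight $L\delta^{-2j}$;
- a fixed finite set in $\mathbb R^q$ whose features span all forms of degree $d$ on $\mathbb R^q$, each with weight $\delta$.

All $O$-terms below refer to $\delta\to0$ and are uniform in $Z$.

We first bound $\tau_r$. The forms on $\mathbb R^q$ divisible by $\langle u,z\rangle^{d-j+1}$ make up a space of dimension at most $r$ which contains $\Phi(u)$. Let $y^\perp$ be the component of $y$ orthogonal to $u$. Modulo this space,
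$$\delta^{-j}\Phi(u+\delta y)\equiv b_d\,\langle u,z\rangle^{d-j}\langle y^\perp,z\rangle^j+O(\delta).$$
The main term has squared norm $b_d|y^\perp|^{2j}\le b_d$. Therefore $\tau_r\le Lb_d+O(\delta)$.

Next we find a large form vanishing on $Z$. Let $\mathcal R\subseteq\mathbb R^Y$ be spanned by the polynomials of degree less than $j$ and the $M$ functions $\langle y,z_l\rangle^j$. Then $\dim\mathcal R\le D$, and the projection $P$ onto $\mathcal R$ satisfies $P_{uu}\le4D/L$ for at least three quarters of the $u\in Y$. For such a $u$, let $f$ be the $u$-th column of $P$, so that $|f|^2=P_{uu}$. Put $c=\mathbf 1_{\{u\}}-f$ and
$$h(z)=\langle u,z\rangle^{d-j}\sum_yc_y\langle y,z\rangle^j .$$
Since $c\perp\mathcal R$, the form $h$ vanishes on $Z$. Khintchine's inequality gives $\sum_y\langle y,u\rangle^{2j}\le L(2j-1)!!/q^j$. Hence
$$\|h\|\ge h(u)\ge1-\sqrt{4D(2j-1)!!/q^j}\ge\tfrac12 .$$
Since $c$ annihilates all polynomials of degree less than $j$, the binomial theorem yields
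$$b_d\,h=\delta^{-j}\sum_yc_y\Phi(u+\delta y)+O(\delta).$$
So $b_dh$ is a combination of the weighted features, with coefficients $-f_y$ on the first group, $L^{-1/2}$ on the extra copy, and $O(\sqrt\delta)$ on the last group. The squared length of this coefficient vector is at most $(4D+1)/L+O(\delta)$. By Proposition 2.1(a), and since $4(4D+1)\le18D$,
$$\|\Delta\|\ge\frac{b_d^2L}{18D}-O(\delta).$$
For small $\delta$ this exceeds $\frac{b_d}{20D}\tau_r\ge\frac\varepsilon r\tau_r$. $\square$

*Proof: (of Proposition 3.5)* We start with vectors whose zeroth coordinate is $0$. The column span then depends only on the directions of the $z_j$, so we may replace them by independent standard normal vectors $g_j$.

Let $u_0,\dots,u_d$ be the unit vectors at angles $\pi l/(d+1)$, $0\le l\le d$, in the plane of the coordinates $x_1,x_2$. Let $e_1,\dots,e_L$ be orthonormal and orthogonal to this plane. Take the vectors $u_l$ with weight $L^2$ and the vectors $u_l+e_\ell$ with weight $1$. Then $\tau_r\le(d+1)2^dL$. The form $h_0=2^{(1-d)/2}\operatorname{Re}(x_1+ix_2)^d$ has norm $1$ and is a combination of the $\Phi(u_l)$.

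Let $B$ be the $M\times(d+1)L$ matrix with entries
$$B_{j,(l,\ell)}=\langle g_j,u_l+e_\ell\rangle^d-\frac1L\sum_{\ell'}\langle g_j,u_l+e_{\ell'}\rangle^d .$$
Let $V(s)>0$ be the variance of $(s+g)^d$ for a standard normal scalar $g$. By the law of large numbers, $BB^\top/L\to\operatorname{diag}(v_j)$ almost surely, where $v_j=\sum_lV(\langle g_j,u_l\rangle)$.

Put $c=-B^\top(BB^\top)^{-1}(h_0(g_j))_j$. Then $\sum_\ell c_{l\ell}=0$ for each $l$. Hence $h=h_0+\sum c_{l\ell}\Phi(u_l+e_\ell)$ vanishes on $Z$ and restricts to $h_0$ on the plane, so $\|h\|\ge1$. We have $L|c|^2\to\Sigma:=\sum_jh_0(g_j)^2/v_j$, while the coefficients representing $h_0$ by weighted features have squared length $O(L^{-2})$. Proposition 2.1(a) gives $\liminf\|\Delta\|/L\ge1/\Sigma$.

To estimate $\Sigma$, let $\chi$ be the sum of the squares of the orthonormal Hermite polynomials of degrees $1,\dots,d$, so that $\mathbb E\chi(g)=d$. Expanding $f(t)=(s+t)^d$ in Hermite polynomials and using Cauchy–Schwarz, we get
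$$(2s)^{2d}=(f(s)-f(-s))^2\le4\chi(s)V(s).$$
Let $s$ be the number $\langle g_j,u_l\rangle$ of largest modulus. Since $\cos^{2d}\frac{\pi}{2d+2}\ge\frac12$, we have $h_0(g_j)^2\le2^{2-d}s^{2d}$. It follows that
$$h_0(g_j)^2/v_j\le16\cdot8^{-d}\sum_l\chi(\langle g_j,u_l\rangle).$$
By Markov's inequality, $\Sigma\le64\cdot8^{-d}(d+1)^2M$ with probability at least $3/4$.

Thus, for some $L=L(d,M)$, with probability at least $2/3$ the claimed strict inequality holds and $K_{XZ}$ has rank $M$. On this event $\Delta$ and $\tau_r$ depend continuously on the data. Giving all vectors a sufficiently small nonzero zeroth coordinate keeps the probability above $3/5$. Lemma 2.2 with $O=I$ and small $\eta$ completes the proof. $\square$

The remaining two proofs use four known results.

- **(I)** Lieb–Solovej [9, Theorem 2.1]. If $\|h\|=1$, $u$ is uniform on the unit sphere of $\mathbb C^{n+1}$, and $f$ is concave on $[0,1]$, then $\mathbb Ef(|h(u)|^2)\ge\mathbb Ef(|u_0|^{2d})$.
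- **(II)** Nelson's hypercontractivity [7, Chapter 5]. Let $V,V'$ be jointly Gaussian real vectors, and suppose that every linear functional of $V$ has correlation at most $\rho$ with every linear functional of $V'$. If events determined by $V$ and by $V'$ have probabilities $\pi$ and $\pi'$, their intersection has probability at most $(\pi\pi')^{1/(1+\rho)}$.
- **(III)** Guruswami–Sinop [5]. There are at most $2r$ rows of $A$ such that the squared distances of all rows to their span sum to at most $2\tau_r$.
- **(IV)** Symmetrization and Maurer's contraction inequality [10]. Let $\Lambda_1,\dots,\Lambda_J$ be independent copies of an integrable random linear map $\Lambda$ into a Euclidean space, let $\epsilon_l$ be independent vectors of random signs, and let $H$ be compact. Then
$$\mathbb E\sup_{h\in H}\Big(\mathbb E|\Lambda h|-\frac1J\sum_l|\Lambda_lh|\Big)\le\frac{2\sqrt2}J\,\mathbb E\sup_{h\in H}\sum_l\langle\epsilon_l,\Lambda_lh\rangle .$$

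*Proof: (of Proposition 4.2)* Let $C_0\ge1$ be a large absolute constant. Let $t$ run through the points of the lattice $(C_0/d)\,\mathbb Z[i]$ with $|t|\le1/4$. Their number satisfies $(d/6C_0)^2\le m\le d^2$. Put
$$\xi_t=\frac{(1+t,\ i(1-t))}{\sqrt{2(1+|t|^2)}} .$$
The coordinates of $p$ are independent, and each has covariance function $(\xi_1\xi_1'+\xi_2\xi_2')^d$. With $\nu=(1+|t|^2)(1+|s|^2)\in[1,2]$, each coordinate therefore satisfies
$$|\mathbb E\zeta_t\zeta_s|=\frac{|t+s|^d}{\nu^{d/2}}\le2^{-d},\qquad|\mathbb E\zeta_t\bar\zeta_s|=\Big(1-\frac{|t-s|^2}{\nu}\Big)^{d/2}\le e^{-d|t-s|^2/4}.\tag{1}$$
The case $s=t$ proves the first claim.

Now let $\|h\|=1$ and $Y_t=|h(\zeta_t)|$. Let $\omega$ be a standard circular complex Gaussian vector, so that $\mathbb E|\omega_0|^d=\Gamma_d$. If $d<4C_0$, then $m=1$ and $\zeta_0$ has the law of $\omega$. Conditioning on $|\omega|$, (I) gives $\mathbb EY_0\ge\Gamma_d$.

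So assume $d\ge4C_0$. Below, "large $d$" refers to absolute thresholds independent of $C_0$, and we choose $C_0$ above them. We may also assume $\mathbb EY_t\le m\Gamma_d$ for all $t$, since otherwise we are done. Put $y_0=2^{d/4}m\Gamma_d$.

*Large values rarely occur together.* For $s\ne t$ let $\mu_{ts}=\min(1,d|t-s|^2)\ge1/d$. By (1) and independence of the coordinates, real linear functionals of $\zeta_t$ and $\zeta_s$ have correlation at most
$$\frac{e^{-\mu_{ts}/4}+2^{-d}}{1-2^{-d}}\le1-\frac{\mu_{ts}}6$$
for large $d$. Fix $y\ge y_0$ and let $\pi_t=\mathbb P(Y_t>y)$. Markov's inequality gives $\pi_t\le2^{-d/4}$, so (II) yields
$$\mathbb P(Y_t>y,\ Y_s>y)\le\big(\sqrt{\pi_t\pi_s}\big)^{1+\mu_{ts}/12}\le\tfrac12(\pi_t+\pi_s)\,2^{-d\mu_{ts}/48}.$$
For large $d$ and $C_0$,
$$\sum_{s\ne t}2^{-d\mu_{ts}/48}\le d^2\,2^{-d/48}+\sum_{0\ne v\in\mathbb Z[i]}2^{-C_0^2|v|^2/48}\le1 .$$
Bonferroni's inequality now gives $\mathbb P(\max_tY_t>y)\ge\frac12\sum_t\pi_t$. Integrating over $y\ge y_0$, we obtain
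$$\mathbb E\max_tY_t\ge\tfrac12\sum_t\mathbb E(Y_t-y_0)_+ .\tag{2}$$

*Large values carry enough mass.* Put $\sigma=2my_0$ and $\varphi(y)=\sqrt{y^2+\sigma^2}-\sigma$. For $y\ge0$ this function is increasing, convex and $1$-Lipschitz, and it is concave as a function of $y^2$. From $y-\varphi(y)\le\min(y,\sigma)$ and $\varphi(y)\le y^2/(2\sigma)$ we get
$$y-\sqrt{\sigma y}\le\varphi(y)\le(y-y_0)_++\frac y{4m}.\tag{3}$$
Up to a fixed phase, $\zeta_t$ has the law of $\sqrt{1-\eta}\,\omega+\sqrt\eta\,g$, where $g$ is an independent real standard normal vector and $\eta\le2^{-d}$. Since $h$ is homogeneous of degree $d$,
$$h(\sqrt{1-\eta}\,\omega)=\frac1{2\pi}\int_0^{2\pi}e^{-id\alpha}\,h\big(e^{i\alpha}\sqrt{1-\eta}\,\omega+\sqrt\eta\,g\big)\,d\alpha .$$
Apply in turn Jensen's inequality with the phase invariance of $\omega$, then (I) conditionally on $|\omega|$, then the left half of (3):
$$\mathbb E\varphi(Y_t)\ge\mathbb E\varphi\big((1-\eta)^{d/2}|h(\omega)|\big)\ge\mathbb E\varphi\big((1-\eta)^{d/2}|\omega_0|^d\big)\ge(1-2^{-d})^{d/2}\,\Gamma_d-\sqrt\sigma\;\Gamma(d/4+1).$$
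We have $\sigma\le2d^42^{d/4}\Gamma_d$, and Stirling's formula gives $\Gamma(d/4+1)^2=O(\sqrt d\,2^{-d/2}\Gamma_d)$. So the right side is at least $\frac34\Gamma_d$ for large $d$. The right half of (3) now gives $\mathbb E(Y_t-y_0)_+\ge\frac12\Gamma_d$, and (2) finishes the proof. $\square$

*Proof: (of Theorem 4.1)* For one curve, define $\Lambda h=(h(\zeta_t))_t\in\mathbb C^m=\mathbb R^{2m}$. The binary form $h\circ p$ has degree $d^2$. So if $h$ vanishes at the $d^2+1$ chosen points of the curve, then $h\circ p=0$ and $\Lambda h=0$.

Consider the quadratic form $Q(h)=\mathbb E|\Lambda h|^2$ and put $q=2m\,d!$. By Lemma 2.3,
$$\operatorname{tr}(Q|_W)\le q\dim W\tag{4}$$
for every space $W$ spanned by feature vectors.

We first choose a suitable $W$. Start with the span given by (III), and let $f_i$ be the component of $\Phi(x_i)$ orthogonal to the current $W$. As long as $Q(f_i)>2q\|f_i\|^2$ for some $i$, adjoin $\Phi(x_i)$ to $W$. Each step increases $\operatorname{tr}(Q|_W)$ by more than $2q$. After $l$ steps, (4) gives $2ql\le q(2r+l)$, so there are at most $2r$ steps. The norms $\|f_i\|$ never increase. At the end, therefore,
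$$\operatorname{tr}(Q|_W)\le4qr,\qquad\sum_iQ(f_i)\le4q\tau_r .$$

Fix $\rho>0$ with $\rho^2\ge\varepsilon\tau_r/r$. Let $H$ be the set of all $h=\sum c_i\Phi(x_i)$ with $|c|\le1$ and $\|h\|\le\rho$. Each such $h$ equals $w+\sum c_if_i$ with $w\in W$ and $\|w\|\le\rho$. Let $\Xi$ be the supremum on the left of (IV), for the $J$ curves of the algorithm. It is nonnegative because $0\in H$.

The vector $v=\sum_l\Lambda_l^\top\epsilon_l$ satisfies $\mathbb E\langle v,h\rangle^2=JQ(h)$ for every $h$. Writing $P_W$ for the projection onto $W$, we have
$$\sup_{h\in H}\langle v,h\rangle\le\rho\|P_Wv\|+\Big(\sum_i\langle v,f_i\rangle^2\Big)^{1/2}.$$
Hence (IV) gives
$$\mathbb E\,\Xi\le\frac{2\sqrt2}{\sqrt J}\Big(\rho\sqrt{4qr}+\sqrt{4q\tau_r}\Big)\le16\rho\sqrt{\frac{m\,d!\,r}{\varepsilon J}} .$$

If $\|\Delta\|\ge\rho^2$, then by Proposition 2.1(a) and scaling, some $h\in H$ with $\|h\|=\rho$ vanishes on $Z$. All $\Lambda_lh$ are then zero, so $\Xi\ge m\Gamma_d\,\rho/4$ by Proposition 4.2. Markov's inequality yields
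$$\mathbb P\big(\|\Delta\|\ge\rho^2\big)\le64\sqrt{\frac{d!}{\Gamma_d^2}\cdot\frac r{\varepsilon mJ}} .$$
By Stirling's formula $d!/\Gamma_d^2=O(b_d)$, and $m=\Omega(d^2)$. So the right side is at most $1/10$ for a sufficiently large absolute constant $C$. Letting $\rho^2$ decrease to $\varepsilon\tau_r/r$ proves (S), also when $\tau_r=0$, and Proposition 2.1(c) gives (T). Finally $M=J(d^2+1)=O(b_d\,r/\varepsilon)$, because $d^2=O(b_d)$. $\square$
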